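# A SHORT PROOF OF THE MINMAX FORMULA FOR NONLINEAR SYSTEM IDENTIFICATION IN FOCK SPACE

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Spaces of Functionals and of Nonlinear Operators
3. Identification from Exact Data: Noncausal Solution
4. Causal and ε-Causal Solutions
5. Example
6. Conclusion

## ABSTRACT

Zyla and de Figueiredo gave a formula for the minmax estimate of a nonlinear system from its responses to finitely many distinct inputs, when the system lies in a ball of a Sobolev space of Fock-space-valued functions. A self-contained proof is given that rests on one limit and one identity. The limit shows that the Gram matrix is nonsingular. The identity shows that the estimate is feasible and optimal.

As in the original proof, the worst case is taken over the systems in the ball that fit the data. The estimate is optimal for every bounded seminorm, and is the only optimal estimate when that seminorm is an inner product norm. An example shows that uniqueness can fail for other norms, and that optimality can fail if the worst case is taken over the whole ball. The argument also gives the causal and ε-causal estimates on $L^2(0,1)$, provided the truncated inputs are distinct and some system of the required kind in the ball fits the data.

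## 1. Introduction

Let an unknown system send inputs from a separable complex Hilbert space $E$ to outputs in the Sobolev space $Y=H_n^2(I)$ on an interval $I$. The system is modeled by an element of the operator space $B=B_n^2(I,F_\rho(E))$, defined in Section 2. All inner products are conjugate-linear in the first argument.

Given pairs $(u_i,y_i)\in E\times Y$, $i=1,\dots,m$, put

$$C=\{W\in B:\|W\|_B\le\gamma\},\qquad \Omega=\{W\in C: W(u_i)=y_i,\ i=1,\dots,m\}. \tag{1.1}$$

As in the report of Zyla and de Figueiredo [1], $\gamma$ is taken large enough that $\Omega\neq\emptyset$. Errors are measured by a seminorm $p$ on $B$ that is bounded on bounded sets. Homogeneity of $p$ is required only for real scalars.

**Problem 1.** Minimize, over $V\in\Omega$, the worst-case error

$$e(V)=\sup_{W\in\Omega}p(V-W). \tag{1.2}$$

The main result of [1], its Theorem 4.1, says that for distinct $u_i$ the identification problem has a unique solution, a combination of the functionals $\exp((u_i,\cdot)/\rho)$ whose coefficients are found by inverting their Gram matrix. Our purpose is to prove this more simply. Three points in its statement need attention.

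- **The supremum.** Equation (4.6) of [1] prints the criterion as $e_C(V)=\sup_{W\in C}p(V-W)$. The proof there applies a lemma on symmetric sets to $\Omega$, and so treats (1.2). We prove optimality under (1.2) for every $p$, and under $e_C$ for $p=\|\cdot\|_B$. Under $e_C$ it is false for general $p$.
- **Uniqueness.** We prove that there is exactly one solution of the stated form for every $p$, and no other solution at all when $p$ is an inner product norm. The latter assertion is false for general $p$.
- **The Gram matrix.** For complex inputs the matrix printed in [1] must be transposed. This changes nothing when all $(u_i,u_j)$ are real.

Section 2 defines the spaces, and Section 3 gives the proof. Section 4 carries the proof over to causal systems. Section 5 supplies the two counterexamples just mentioned. No lemma of [1] is assumed.

Regarding earlier work, the Fock space used here is due to Dwyer [2]. The shortest route to the theorem that we know in the literature has three parts.

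1. One proves that the exponentials are linearly independent, a fact that [1] quotes from Guichardet [3]. The usual proof first finds a vector whose inner products with the $u_i$ are all different, by avoiding a finite union of hyperplanes. It then uses a Vandermonde determinant or the independence of exponentials in one variable. See Seto [4, Theorems 3.3 and 3.5] and Teerenstra [5, Lemma B.4].
2. One solves the minimum norm interpolation problem by orthogonality to the operators that vanish on the data. See Micchelli and Pontil [6], and Hou and Raginsky [7] for a recent application to systems.
3. One decomposes the elements of $\Omega$ orthogonally to show that this interpolant is a center of symmetry, and hence optimal. This is the hypercircle argument of Golomb and Weinberger [8]. See also Binev et al. [9, Remark 2.2 and Theorem 2.8].

We replace both stages of the first part by a limit along the longest input, and condense the other two parts into identity (3.4). The ideas behind these steps are classical. Isolating a dominant term is a familiar device for exponential sums. The use of central symmetry belongs to [8] and is also the idea of [1], and the parallelogram law is the standard source of uniqueness [9, Lemma 2.1]. What we offer is the shorter proof obtained by arranging them as below.

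## 2. Spaces of Functionals and of Nonlinear Operators

We write the spaces of [1] in coordinates. Fix $\rho>0$ and an orthonormal basis $(e_j)$ of $E$. For a tuple of indices $\alpha=(\alpha_1,\dots,\alpha_k)$ of length $|\alpha|=k\ge0$, let $u^\alpha=(e_{\alpha_1},u)\cdots(e_{\alpha_k},u)$.

**Definition 2.1.** The Fock space $F=F_\rho(E)$ consists of the complex families $f=(f_\alpha)$ that are symmetric in the entries of $\alpha$ and have finite norm. Inner products and values are given by

$$(f,g)_F=\sum_\alpha\frac{\rho^{|\alpha|}}{|\alpha|!}\,\overline{f_\alpha}\,g_\alpha,\qquad f(u)=\sum_\alpha\frac{f_\alpha u^\alpha}{|\alpha|!}. \tag{2.1}$$

For $v\in E$, let $K_v$ have the coefficients $\rho^{-|\alpha|}\overline{v^\alpha}$. Parseval's identity gives $\sum_{|\alpha|=k}\overline{v^\alpha}u^\alpha=(v,u)^k$. Substitution in (2.1) then gives $\|K_v\|_F^2=e^{\|v\|^2/\rho}$ and

$$K_v(u)=e^{(v,u)/\rho},\qquad (K_v,f)_F=f(v). \tag{2.2}$$

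In particular, the series for $f(v)$ converges absolutely, by the Cauchy–Schwarz inequality.

**Definition 2.2.** Fix $n\ge0$ and weights $a_0,\dots,a_n>0$. The space $B$ consists of the functions $t\mapsto V_t$ from $I$ to $F$ whose strong derivatives of order less than $n$ are absolutely continuous, and whose derivatives of order at most $n$ lie in $L^2(I,F)$. Its inner product is

$$(V,W)_B=\sum_{l=0}^n a_l\int_I\big(V_t^{(l)},W_t^{(l)}\big)_F\,dt. \tag{2.3}$$

The space $Y$ is defined in the same way, with $\mathbb C$ in place of $F$. The response $V(u)$ to an input $u$ is the function $t\mapsto V_t(u)$.

The maps $z\mapsto zK_v$ and $f\mapsto(K_v,f)_F$ are bounded, linear and independent of $t$. They therefore preserve absolute continuity and square integrability, and commute with $d/dt$. So for $c\in Y$ and $W\in B$ we have $cK_v\in B$ and $W(v)\in Y$. Applying (2.2) under the integrals in (2.3) gives

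$$(cK_v,W)_B=(c,W(v))_Y. \tag{2.4}$$

## 3. Identification from Exact Data: Noncausal Solution

### 3.1. The Gram Matrix

Let $G$ be the $m\times m$ matrix with entries

$$G_{ij}=(K_{u_i},K_{u_j})_F=K_{u_j}(u_i)=e^{(u_j,u_i)/\rho}. \tag{3.1}$$

**Lemma 3.1.** If $u_1,\dots,u_m$ are distinct, then $G$ is nonsingular.

**Proof.** Suppose $Gb=0$ with $b\ne0$. Then $f=\sum_j b_jK_{u_j}$ is zero, because $\|f\|_F^2=b^*Gb=0$. Among the inputs with nonzero coefficient, let $u_i$ have the largest norm. Every other such input $u_j$ satisfies

$$2\operatorname{Re}(u_j,u_i)=\|u_j\|^2+\|u_i\|^2-\|u_j-u_i\|^2<2\|u_i\|^2.$$

Hence, as $s\to+\infty$,

$$0=e^{-s\|u_i\|^2}f(s\rho u_i)=\sum_j b_j\,e^{s[(u_j,u_i)-\|u_i\|^2]}\longrightarrow b_i\neq0,$$

a contradiction. ∎

### 3.2. Solution

**Theorem 3.1.** Let $u_1,\dots,u_m$ be distinct, let $\Omega\ne\emptyset$, and put

$$\hat V_t=\sum_{i=1}^m c_i(t)\,e^{(u_i,\,\cdot\,)/\rho},\qquad c(t)=G^{-1}y(t), \tag{3.2}$$

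where $c$ and $y$ are the columns with entries $c_i$ and $y_i$. Then $c_i\in Y$, and the following hold.

**(a)** For every $p$, the operator $\hat V$ solves Problem 1, and it is the only solution of this form.

**(b)** If $p$ satisfies the parallelogram law, then

$$e(V)^2\ge e(\hat V)^2+p(V-\hat V)^2\qquad\text{for all }V\in B. \tag{3.3}$$

In particular, if $p$ is an inner product norm, then $\hat V$ is the only solution.

**(c)** $\hat V$ is the only element of least norm in $\Omega$. For $p=\|\cdot\|_B$ it is also the only minimizer of $e_C$ on $\Omega$.

**Proof.** Each $c_i$ is a linear combination of the $y_j$, so $c_i\in Y$ and $\hat V\in B$. By (3.1), an operator $\sum_i c_iK_{u_i}$ fits the data exactly when $Gc=y$. Thus $\hat V$ fits the data, and no other operator of this form does.

Let $W\in\Omega$ and put $W'=2\hat V-W$, which also fits the data. By (2.4), both $(\hat V,W)_B$ and $(\hat V,\hat V)_B$ equal $\sum_i(c_i,y_i)_Y$. Therefore

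$$\|W'\|_B^2=\|W\|_B^2+4\operatorname{Re}(\hat V,\hat V-W)_B=\|W\|_B^2. \tag{3.4}$$

So $W'\in\Omega$. Since $\Omega$ is convex, $\hat V=\tfrac12(W+W')\in\Omega$ as well.

(a) For any $V\in B$,

$$2p(\hat V-W)=p(W'-W)\le p(V-W)+p(V-W')\le 2e(V).$$

Taking the supremum over $W$ gives $e(\hat V)\le e(V)$.

(b) By the parallelogram law,

$$2p(\hat V-W)^2+2p(V-\hat V)^2=p(V-W)^2+p(V-W')^2\le2e(V)^2.$$

Taking the supremum over $W$ gives (3.3). Since $e(\hat V)$ is finite, every solution $V$ has $p(V-\hat V)=0$.

(c) If $W\ne\hat V$, then $\hat V$ is the midpoint of two different vectors of norm $\|W\|_B$, so $\|\hat V\|_B<\|W\|_B$. For $p=\|\cdot\|_B$ we have $e_C(V)=\|V\|_B+\gamma$, which gives the last assertion. ∎

## 4. Causal and ε-Causal Solutions

The main proof is complete. We now show that it also covers the causal problems of [1, Section 5].

Let $I=[0,1]$, $E=L^2(I)$, $n=0$ and $0\le\varepsilon<1$. Write $P_s$ for multiplication by the indicator of $[0,s]$, and put $Q_t=P_{\max(t,\varepsilon)}$. Following [1], call $V\in B$ *ε-causal* if

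$$P_sV(P_su)=P_sV(u)\qquad\text{for all }u\in E,\ s\in(\varepsilon,1].$$

The case $\varepsilon=0$ is ordinary causality. Let $\Omega_\varepsilon$ be the convex set of ε-causal members of $\Omega$.

**Theorem 4.1.** Suppose that $\Omega_\varepsilon\ne\emptyset$ and that $Q_tu_1,\dots,Q_tu_m$ are distinct for every $t\in(0,1]$. Let $G(t)$ be the matrix (3.1) formed from these inputs. Then conclusions (a)–(c) of Theorem 3.1 hold for

$$\hat V_t=\sum_{i=1}^m c_i(t)K_{Q_tu_i},\qquad c(t)=G(t)^{-1}y(t), \tag{4.1}$$

with $\Omega_\varepsilon$ in place of $\Omega$ there and in Problem 1.

**Proof.** The inverse exists for $t>0$ by Lemma 3.1. The map $v\mapsto K_v$ is continuous, because $(K_v,K_w)_F=e^{(w,v)/\rho}$. Hence $\hat V$ is strongly measurable, and every $f\in F$ is continuous on $E$.

Since $Q_t$ is an orthogonal projection, $K_{Q_tu_i}(u)=K_{Q_tu_i}(Q_tu)$. So $\hat V$ satisfies the ε-causality relation, and it is the only operator of its form that fits the data.

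Let $W\in\Omega_\varepsilon$. For almost every $t$, we have $W_t(P_su_i)=y_i(t)$ for all rational $s\in(\max(t,\varepsilon),1)$. Letting $s$ decrease gives $W_t(Q_tu_i)=y_i(t)$. By (2.2), both $(\hat V_t,W_t)_F$ and $(\hat V_t,\hat V_t)_F$ then equal $\sum_i\overline{c_i(t)}\,y_i(t)$. As in (3.4),

$$\|2\hat V_t-W_t\|_F=\|W_t\|_F\quad\text{a.e.}$$

Thus $W'=2\hat V-W$ belongs to $B$ and has the same norm as $W$. It follows that $W'$ and $\hat V$ lie in $\Omega_\varepsilon$, and the proofs of (a)–(c) apply unchanged. ∎

**Remark.** The report [1] also assumes that a causal interpolant exists. Its further requirements on the values $y_i(0)$ and on $\lim_{t\to0}G(t)^{-1}y(t)$, in its (5.20) and (5.21), are not needed for Theorem 4.1. We assert that $\hat V\in B$, but not that each $c_i$ in (4.1) is square integrable.

## 5. Example

We return to the noncausal problem and justify the two negative statements of Section 1. Take

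$$E=\mathbb C,\quad I=[0,1],\quad \rho=a_0=1,\quad m=1,\quad u_1=0,\quad y_1\equiv1,\quad \gamma=\sqrt2.$$

The time-independent operators $\varphi_k(u)=u^k/\sqrt{k!}$ are orthonormal in $B$, and $\hat V=\varphi_0$. By (2.4),

$$\Omega=\{\varphi_0+\eta:\ \eta(u_1)=0,\ \|\eta\|_B\le1\}.$$

Both choices of $p$ below are norms equivalent to $\|\cdot\|_B$.

**(i) $\hat V$ need not minimize $e_C$.** Let

$$p(V)=|(\varphi_0+\varphi_1,V)_B|+\tfrac14\|V\|_B.$$

The choice $W=-\varphi_0-\varphi_1\in C$ shows that $e_C(\hat V)>3$. On the other hand, $\varphi_0-\varphi_1\in\Omega$ is orthogonal to $\varphi_0+\varphi_1$, so

$$e_C(\varphi_0-\varphi_1)\le2+\tfrac14\cdot2\sqrt2<3.$$

**(ii) Problem 1 can have several solutions.** Let

$$p(V)=\max\{|(\varphi_1,V)_B|,\ \tfrac12\|V\|_B\}.$$

Then $e(\hat V)\ge p(\varphi_1)=1$. Also $p(\varphi_2-\eta)\le1$ whenever $\|\eta\|_B\le1$, so $e(\varphi_0+\varphi_2)\le1$. Since $\hat V$ is a solution, $\varphi_0+\varphi_2\in\Omega$ is a second one.

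## 6. Conclusion

The identification theorem of [1], in the form made precise in Section 1, follows from the definitions through the limit in Lemma 3.1 and identity (3.4). The proof uses no separating vector, no determinant, no projection theorem and no auxiliary minimum norm problem.
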